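# A Short Proof of Serialization Rigidity in Relative-Score Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Reading a square grid row by row leaves an attention head with little positional information that respects the grid's symmetries. Hong et al. (2026) establish this as **serialization rigidity**: on an $n\times n$ grid, equivariance under rotations and reflections merges the relative offsets into two classes for even $n$ and three for odd $n$. We give a shorter, self-contained proof of the full theorem. A one-line calculation ties the offsets $t-1$ and $t+1$ to the same offset $t-n^2$. It replaces a descent argument, two chains of identities, and a separate treatment of $n=2$. The ties themselves follow from one ratio of attention weights on constant inputs.

## 1 Introduction

A grid must be flattened before a sequence model can read it. On a Sudoku board read row by row, moving one cell to the right advances the index by 1. So does moving one row down and eight cells to the left. A head that sees only index differences must score these moves alike. If the head also respects rotations and reflections, each such coincidence forces others.

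Hong et al. (2026) determine how far these coincidences spread. Their main theorem (Theorem 4.1) characterizes the equivariant heads and shows that at most three classes of offsets survive at any grid size. Their proof reduces large offsets to small ones, connects small offsets of equal parity, and then connects the two parities on even grids.

We show that one calculation handles large and small offsets together. Once it is available, the two parities on an even grid are connected because a horizontal step, of offset $1$, is symmetric to a vertical step, of offset $n$. The complete proof is in Appendix A and relies on no outside result.

The proof makes two simplifications:

- **One identity for all offsets.** For $2\le t\le n^2-2$, both neighbors of $t$ are tied to $t-n^2$ (Lemma 4.2). The classification follows directly for every $n\ge2$.
- **Constant inputs.** Constant queries and keys are fixed by every grid symmetry. On them, equivariance says that a single attention matrix is invariant, and the ties can be read from its entries.

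## 2 Related Work

**Serialization rigidity.** The theorem is due to Hong et al. (2026), whose Appendices A.3–A.4 contain the only earlier proof we know. We retain their displacement coordinates, their parity invariant, their use of the self-edge to cancel the softmax normalization, and their reindexing argument for sufficiency. We also use their observation that an offset can represent two displacements. Their chain for small offsets passes, up to sign, through the same two intermediate offsets as the case $x=1$ of our Eq. (5). What is new is an identity valid on the whole range, which makes their descent and their second chain unnecessary.

**Equivariance and attention.** Ravanbakhsh et al. (2017) relate equivariance to parameter sharing, while Romero and Cordonnier (2021) obtain equivariant attention from invariant positional encodings. Ông and Bökman (2026) characterize equivariant multi-head attention for actions on token features. Here the group acts only on positions.

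**Periods and leapers.** Transposing a square array multiplies its indices by $n$ modulo $n^2-1$, a standard fact in the study of in-place transposition (Cate and Twigg, 1977). Combining two long periods into a short one is the idea behind the theorem of Fine and Wilf (1965). In displacement coordinates, our identity consists of two moves of a $\{1,n\}$-leaper, a generalized knight. Knuth (1994) studies the connectivity of such pieces, including the obstructions from parity and from an isolated central square. These works help to interpret the identity, and we use none of their theorems.

## 3 Grid Equivariance

### 3.1 Symmetries and row-major offsets

Fix $n\ge2$ and let $\Lambda_n=\{0,\ldots,n-1\}^2$. Its symmetry group $D_4$ is generated by the transposition $(r,c)\mapsto(c,r)$ and the quarter turn $(r,c)\mapsto(c,n-1-r)$.

The row-major index $p(r,c)=nr+c$ is a bijection onto $\{0,\ldots,n^2-1\}$. The offsets $d(u,v)=p(v)-p(u)$ therefore fill the set
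$$
\Delta_n=\{t\in\mathbb Z:|t|\le n^2-1\}.
$$
Let $\sim$ be the smallest equivalence relation on $\Delta_n$ with $d(u,v)\sim d(gu,gv)$ for all $g\in D_4$ and $u,v\in\Lambda_n$. Its classes are the *offset classes*.

Among real matrices $B$ indexed by $\Lambda_n\times\Lambda_n$, let $\mathcal T_n$ be the space of those of the form $B_{uv}=a_{d(u,v)}$. Let $\mathcal C_n$ be the space of those with $B_{gu,gv}=B_{uv}$ for all $g,u,v$.

### 3.2 Relative-score attention

Each offset $t$ has an arbitrary real-valued score function $\ell_t(q,k)$. The arrays $Q,K,V$ assign a query, key, and value vector to every cell. The unmasked head computes
$$
\operatorname{Att}_\ell(Q,K,V)=AV,\qquad
A_{uv}=\frac{\exp \ell_{d(u,v)}(Q_u,K_v)}{\sum_{w\in\Lambda_n}\exp \ell_{d(u,w)}(Q_u,K_w)}.
\tag{1}
$$
A symmetry permutes the cells of an array through $(\Pi_gZ)_{gu}=Z_u$. The head is *equivariant* when
$$
\operatorname{Att}_\ell(\Pi_gQ,\Pi_gK,\Pi_gV)=\Pi_g\operatorname{Att}_\ell(Q,K,V)
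\quad\text{for all }g\in D_4\text{ and }Q,K,V.
\tag{2}
$$

## 4 Method

### 4.1 The rigidity theorem

**Theorem 4.1 (Serialization rigidity; Hong et al., 2026).** *Let $n\ge2$.*

*(a) The head is equivariant exactly when*
$$
\ell_{d(gu,gv)}=\ell_{d(u,v)}\quad\text{as functions, for all }g\in D_4\text{ and }u,v\in\Lambda_n.
\tag{3}
$$

*(b) Zero forms an offset class by itself. The remaining offsets form one class if $n$ is even, and split by parity into two classes if $n$ is odd.*

*(c) The space $\mathcal T_n\cap\mathcal C_n$ has dimension $2$ if $n$ is even and $3$ if $n$ is odd.*

Most of the work lies in (b). Appendix A.1 proves (b) and (c), and Appendix A.2 proves (a).

### 4.2 A common partner for offsets two apart

**Lemma 4.2 (Common partner).** *If $2\le t\le n^2-2$, then $t-1\sim t-n^2\sim t+1$.*

To reach the common partner, apply a symmetry to a displacement, rewrite the resulting offset with a carry in base $n$, and apply the same symmetry again. For example, take $n=9$ and $t=22$, and write $[x,y]=9x+y$:
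$$
\begin{aligned}
\text{two transpositions:}\quad&21=[2,3]\sim[3,2]=[4,-7]\sim[-7,4]=-59,\\
\text{two quarter turns:}\quad&23=[2,5]\sim[-5,2]=[-4,-7]\sim[7,-4]=59\sim-59.
\end{aligned}
$$
The last step is a half turn. The general calculation, Eq. (5), absorbs it by making the two quarter turns in opposite directions.

The lemma also explains the count in the theorem. Transpositions produce a shift by $n^2-1$, and rotations produce a shift by $n^2+1$. The number of nonzero classes is $\gcd(n^2-1,n^2+1)$.

## 5 Limitations and Discussion

Table 1 compares the steps on which the two proofs differ. The only added step is the check that each $t$ in Lemma 4.2 lies within $n-2$ of one of $n,2n,\ldots,(n-1)n$.

**Table 1: Steps removed or shortened.**

| Step | Hong et al. (2026) | This proof |
|---|---|---|
| Reducing to offsets below $n$ | Descent with three cases | Not needed |
| Connecting equal parities | Eight-line chain, for offsets below $n$ | One line, for all positive offsets |
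| Merging parities for even $n$ | Second chain for $n\ge4$, with $n=2$ separate | $1\sim n$ |
| Deriving the ties | Arbitrary inputs, with row constants introduced and eliminated | One ratio on constant inputs |

The scope of the theorem is unchanged. It covers one unmasked head with finite scores, under an action that moves positions and leaves channels fixed. The gradient-covariance results and the experiments of Hong et al. are independent of it and are not revisited here.

## 6 Conclusion

Serialization rigidity comes from two shifts whose lengths differ by two. Together they leave a nonzero offset with no invariant other than its parity. That parity survives exactly when the horizontal step $1$ and the vertical step $n$ have the same parity.

## A Proofs

### A.1 Row-major offset classes

The displacements $v-u$ are exactly the integer pairs $(x,y)$ with $|x|,|y|\le n-1$, and such a displacement has offset $nx+y$. The two generators of $D_4$ send it to $(y,x)$ and $(y,-x)$. Hence $\sim$ is the equivalence relation generated by the rule
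$$
nx+y\ \sim\ ny\pm x\qquad(|x|,|y|\le n-1,\ \text{either sign}).
\tag{4}
$$

**Proof of Lemma 4.2.** We can write $t=nx+y$ with $1\le x\le n-1$ and $|y|\le n-2$. Indeed, the intervals $[nx-(n-2),\,nx+(n-2)]$ for $1\le x\le n-1$ start at $2$ and end at $n^2-2$. If there is more than one interval, then $n\ge3$, so each contains $2n-3\ge n$ integers and they leave no gaps.

Both $(x,y\pm1)$ and $(x-n,y)$ lie in the range of Eq. (4). Applying that rule to these two pairs, with upper signs throughout or lower signs throughout, gives
$$
t\pm1=nx+(y\pm1)\ \sim\ n(y\pm1)\mp x\ =\ ny\mp(x-n)\ \sim\ n(x-n)+y=t-n^2.
\tag{5}
$$
This is the claim. $\square$

**Proof of Theorem 4.1(b).** Lemma 4.2 gives $1\sim3\sim5\sim\cdots$ and $2\sim4\sim6\sim\cdots$ through all positive offsets. The half turn gives $t\sim-t$. Thus nonzero offsets of equal parity are equivalent.

Zero is alone in its class, because $d(u,v)=0$ means $u=v$, which holds exactly when $gu=gv$.

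If $n$ is even, Eq. (4) at $(x,y)=(0,1)$ gives $1\sim n$, which joins the two parities. If $n$ is odd, both sides of Eq. (4) are congruent to $x+y$ modulo $2$, so the parities remain separate. $\square$

**Proof of Theorem 4.1(c).** The map $a\mapsto(a_{d(u,v)})_{u,v}$ is a linear isomorphism from $\mathbb R^{\Delta_n}$ to $\mathcal T_n$. The image of $a$ lies in $\mathcal C_n$ exactly when $a$ is constant on each offset class. The dimension is therefore the number of classes in (b). $\square$

### A.2 Attention equivariance and score ties

**Proof of Theorem 4.1(a).** Suppose the head is equivariant. Fix any $q,k$, set $Q_u=q$ and $K_u=k$ at every cell, and let $A$ be the resulting attention matrix. Every $\Pi_g$ fixes $Q$ and $K$, so Eq. (2) reads $A\Pi_gV=\Pi_gAV$ for all $V$. Thus $A$ commutes with $\Pi_g$, that is, $A_{gu,gv}=A_{uv}$ for all $u,v$. By Eq. (1),
$$
\ell_{d(u,v)}(q,k)=\ell_0(q,k)+\log\frac{A_{uv}}{A_{uu}}.
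$$
The right side is unchanged when $(u,v)$ is replaced by $(gu,gv)$. Since $q,k$ were arbitrary, Eq. (3) follows.

Conversely, assume Eq. (3) and take any $g,Q,K,V$. Indexing the sums in Eq. (1) by $gv$ gives
$$
\operatorname{Att}_\ell(\Pi_gQ,\Pi_gK,\Pi_gV)_{gu}
=\frac{\sum_v\exp\bigl(\ell_{d(gu,gv)}(Q_u,K_v)\bigr)V_v}{\sum_v\exp\bigl(\ell_{d(gu,gv)}(Q_u,K_v)\bigr)}
=\operatorname{Att}_\ell(Q,K,V)_u,
$$
which is Eq. (2). $\square$
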